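\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Flatness approach with measurable coefficients]{Control of Kawahara and odd-order dispersive equations with measurable coefficients using flat outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear dispersive equations of odd order $2m+1\ge3$ on an interval, including the Korteweg--de Vries and Kawahara equations. All coefficients are independent of time, bounded and merely measurable. The principal part has a factorized skew-adjoint form, with positive coefficients bounded away from zero. We prove null controllability in any time, by $m$ controls at the left endpoint or by a force on any subinterval. The cost depends on the medium only through the bounds on its coefficients. We also obtain Kato smoothing, a class of reachable states, and local null controllability with the nonlinearity $uu_x$. If the lower-order terms conserve energy, one more control at the right endpoint gives exact controllability in $L^2$, a property which the wave equation can lose already for H\"older coefficients. The proof combines the flatness approach with a count of sign changes, which shows that such a medium cannot trap high-frequency waves.
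\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and literature review}
The Kawahara equation \cite{Ka},
\[
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=0,
\]
models long capillary--gravity waves near the critical Bond number. On $(-1,0)$ it takes three boundary conditions on the right and two on the left. Glass and Guerrero \cite{GG} proved by a Carleman estimate that the latter two suffice for local controllability to trajectories. Capistrano-Filho and da Silva \cite{CS} treated the linear equation by the flatness approach. They obtained explicit null controls of Gevrey order $s\in[5/2,5)$. They also reached every state that satisfies the natural compatibility conditions and is holomorphic in a disk $|z|<R$, provided that $R$ exceeds a constant close to $6.2$. For the Korteweg--de Vries (KdV) equation, see \cite{Ro04,MRRR}. Small analytic states of general nonlinear equations are treated in \cite{LRR}. In all these works the leading coefficient is constant.

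In a heterogeneous medium, two opposite behaviors are known. The one-dimensional heat equation remains null controllable with measurable coefficients, as shown by Alessandrini and Escauriaza \cite{AE} and, using flatness, by Martin, Rosier and Rouchon \cite{MRR}. Waves, in contrast, can be trapped. Castro and Zuazua \cite{CZ} constructed H\"older continuous media in which eigenfunctions concentrate and the wave equation is not exactly controllable. Likewise, local smoothing for the Schr\"odinger equation holds for coefficients of bounded variation and can fail below that regularity \cite{BP}.

For odd-order equations with a discontinuous leading coefficient, the results known to us concern KdV with finitely many jumps. Cr\'epeau \cite{Cr} obtained exact boundary controllability under restrictions linking the coefficient, the length and the time. Loyola \cite{Lo} obtained a Carleman estimate and internal controllability when the jumps satisfy a monotonicity condition.

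We show that no regularity is needed, at any odd order. Let $n=2m+1\geq3$ and $\Lambda\ge1$. Let $a_1,\dots,a_n$ and $q_{ji}$, $0\le i\le j\le n-1$, be real measurable functions on $(-1,0)$ with
\begin{equation}\tag{H}\label{H}
\Lambda^{-1}\le a_j\le\Lambda,\qquad |q_{ji}|\le\Lambda,\qquad a_j=a_{n-j}\ \text{ for }1\le j\le n-1 .
\end{equation}
We write $\rho=a_n$ and denote by $Q$ the lower triangular matrix $(q_{ji})$. Define the quasi-derivatives and the operator $P$ by
\[
u^{[0]}=u,\qquad u^{[j+1]}=\frac1{a_{j+1}}\Big(\partial_xu^{[j]}-\sum_{i\le j}q_{ji}u^{[i]}\Big),\qquad Pu=(-1)^{m+1}u^{[n]}.
\]
The space $\mathcal D$ consists of the $u$ for which $u^{[0]},\dots,u^{[n-1]}$ are absolutely continuous on $[-1,0]$ and $Pu\in L^2=L^2(-1,0)$. The symmetry in \eqref{H} makes the principal part formally skew-adjoint in $L^2(\rho\,dx)$. The whole operator is formally skew-adjoint if moreover
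\[
q_{ji}=(-1)^{i+j+1}q_{n-1-i,\,n-1-j}\quad\text{for all }i\le j,
\]
and we then call $Q$ \emph{conservative}. Our control system is
\begin{equation}\label{sys}
\begin{cases}
u_t+Pu=f,&(x,t)\in(-1,0)\times(0,T),\\
u^{[j]}(0,t)=0,&0\le j\le m,\\
u^{[j-1]}(-1,t)=h_j(t),&1\le j\le m,\\
u(x,0)=u_0(x),
\end{cases}
\end{equation}
where $f=0$ unless otherwise stated. Here are three examples.
\begin{enumerate}
\item Take $n=5$, $a_1=a_4=1$, $a_2=a_3=1/b$, $q_{21}=q_{32}=\beta/(2b)$, $q_{30}=q_{41}=\alpha/2$, and the other $q_{ji}$ zero. This gives the conservative Kawahara equation
\begin{equation}\label{kaw}
\rho u_t+\tfrac12\big(\alpha u_x+(\alpha u)_x\big)+\tfrac12\big((\beta u_x)_{xx}+(\beta u_{xx})_x\big)-\big(b(bu_{xx})_x\big)_{xx}=0 .
\end{equation}
The system of \cite{CS} is the case $\rho=\alpha=\beta=b=1$.
\item If $a_j\equiv1$, the last row of $Q$ gives arbitrary bounded terms of order at most $n-1$. This includes the Benney--Lin equation, with either sign of the fourth-order term.
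\item Take $n=3$, $\rho=1$, $a_1=a_2=p^{-1/2}$ and $q_{10}=q_{21}=-\frac12p^{-1/2}$. For piecewise constant $p$ this is $u_t+pu_{xxx}+u_x=0$ with $u$, $\sqrt p\,u_x$ and $pu_{xx}$ continuous, the model of \cite{Cr,Lo}.
\end{enumerate}
We ask the two questions of \cite{CS} in this setting.

\medskip
\noindent\textbf{Problem $\mathcal A$: Null controllability.} \emph{Under \eqref{H} alone, can every $u_0\in L^2$ be steered to rest, and at what cost?}

\medskip
\noindent\textbf{Problem $\mathcal B$: Reachable functions.} \emph{Which states can be reached from rest in such a medium?}

\subsection{Flatness approach and main results}
The flatness approach writes a solution as a series in the time derivatives of a few outputs. Here the outputs are $y_i(t)=u^{[i]}(0,t)$ for $m<i<n$, and
\[
u(x,t)=\sum_{p\ge0}\ \sum_{m<i<n}f_{p,i}(x)\,y_i^{(p)}(t).
\]
The generating functions solve $Pf_{0,i}=0$ and $Pf_{p,i}=-f_{p-1,i}$ for $p\geq1$, with $f_{p,i}^{[j]}(0)=\delta_{p0}\delta_{ij}$ for $j<n$. The series converges if the outputs belong to a Gevrey class $G^s$ with $s<n$. As usual, $y\in G^s$ means that $\sup_t|y^{(p)}(t)|\le C^{p+1}p!^s$ for some $C$ and all $p$.

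Our main result answers Problem $\mathcal A$.

\begin{theorem}[Null controllability]\label{T1}
Assume \eqref{H}, and let $T>0$ and $s\in(1,n)$. For every $u_0\in L^2$ there are $h_1,\dots,h_m\in G^s([0,T])$, compactly supported in $(0,T)$, such that the solution of \eqref{sys} satisfies $u(\cdot,T)=0$. For each $p\ge0$,
\begin{equation}\label{cost}
\|h\|_{C^p([0,T])}\le C\exp\big(CT^{-1/(n-1)}\big)\|u_0\|_{L^2},\qquad C=C(n,\Lambda,s,p).
\end{equation}
The same holds with $h=0$ and a control $f\in G^s([0,T];L^\infty)$ vanishing outside any given nonempty open interval $\omega\subset(-1,0)$. The constant then also depends on $\omega$.
\end{theorem}

Flatness itself is insensitive to roughness. The difficulty is to prove that the free evolution is smooth in time.

\begin{theorem}[Smoothing]\label{T2}
Assume \eqref{H}. The operator $A=-P$, defined on the functions of $\mathcal D$ that satisfy the homogeneous boundary conditions of \eqref{sys}, generates a $C_0$-semigroup $S(t)$ on $L^2$. There is $C=C(n,\Lambda)$ such that $u=S(\cdot)u_0$ satisfies
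\begin{gather}
\sup_{0\le t\le1}\|u(t)\|_{L^2}^2+\max_{j\le m}\sup_{x}\int_0^1|u^{[j]}(x,t)|^2dt\le C\|u_0\|_{L^2}^2,\label{kato}\\
\max_{j<n}\sup_x|\partial_t^pu^{[j]}(x,t)|\le C^{p+1}p!\,t^{-p}\exp\big(Ct^{-1/(n-1)}\big)\|u_0\|_{L^2}\label{ana}
\end{gather}
for all $p\ge0$ and $0<t\le1$.
\end{theorem}

These two theorems allow us to add the nonlinear term. Set $X_T=C([0,T];L^2)\cap L^2(0,T;H^1)$.

\begin{theorem}[Nonlinear equation]\label{T3}
Assume \eqref{H}, let $g(x)$ be real and measurable with $|g|\le\Lambda$, and let $T>0$. There is $\delta=\delta(n,\Lambda,T)>0$ with the following property. If $\|u_0\|_{L^2}\le\delta$, then for some $h\in C^\infty([0,T])^m$ the system \eqref{sys} with $f=-guu_x$ has a solution $u\in X_T$ with $u(\cdot,T)=0$.
\end{theorem}

In our answer to Problem $\mathcal B$, the growth condition involves the medium through one number,
\[
\ell=\int_{-1}^0(a_1a_2\cdots a_n)^{1/n}\,dx .
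\]

\begin{theorem}[Reachable states]\label{T4}
Assume \eqref{H}, and let $T>0$, $M>0$ and $R>\ell$. If $|c_{p,i}|\le M(np)!/R^{np}$, then the series $u_1=\sum_{p\ge0}\sum_{m<i<n}c_{p,i}f_{p,i}$ converges uniformly, and there are $h_1,\dots,h_m\in G^n([0,T])$ that steer \eqref{sys} from $0$ to $u_1$ in time $T$.
\end{theorem}

For the system of \cite{CS}, this lowers the required radius of holomorphy to any $R>1$; see Remark \ref{disk}. With one more input, every state is reachable.

\begin{theorem}[Exact controllability]\label{T5}
Assume \eqref{H} with $Q$ conservative, and let $T>0$. In \eqref{sys}, replace $u^{[m]}(0,t)=0$ by $u^{[m]}(0,t)=v(t)$, where $v\in L^2(0,T)$.
\begin{enumerate}
\item[(i)] With the controls $(h,v)$, the system is exactly controllable in $L^2$ in time $T$. The cost is bounded in terms of $n,\Lambda,T$.
\item[(ii)] With $v$ alone, it is exactly controllable in time $T$ if and only if $A$ has no eigenvalue on $i\R$. There is $\delta_0(n,\Lambda)>0$ such that this holds whenever all $|q_{ji}|\le\delta_0$, and the cost is then bounded in terms of $n,\Lambda,T$.
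\end{enumerate}
\end{theorem}

\subsection{Further comments and outline}
With constant coefficients, smoothing comes from Kato's multiplier $xu$. A version of it survives for $n=3$ \cite{Cr}, but in \eqref{kaw} it produces derivatives of $b$. We replace it by the following observation. At a real time frequency, the real and imaginary parts of the quasi-derivatives solve a monotone cyclic feedback system of dimension $2n$ in the variable $x$, if $Q=0$. The number of sign changes in such a system cannot increase, however rough the coefficients are. This separates the solutions that satisfy the left boundary conditions from those that satisfy the right ones. Since $n$ is odd, conservation of the energy flux forces the middle singular value of every transfer matrix to equal $1$. Together these facts bound the Green matrix uniformly in the frequency.

\begin{remark}
We add some comments on the scope and on the sources of the method.
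\begin{itemize}
\item[i.] Constants that depend only on $\Lambda$ are uniform over oscillating media $a_j(x/\varepsilon)$ and over layered media with arbitrarily many jumps.
\item[ii.] The count of sign changes is the discrete Lyapunov function of Mallet-Paret and Smith \cite{MS}. Passing from invariant cones to exponential separation is a classical idea; see \cite{BG}. We prove both steps in the form needed here. The treatment of $Q$ follows Kato's theory of smooth perturbations \cite{Kato}. The scheme of smoothing followed by flatness is that of \cite{MRR,MRRR,CS}, and the nonlinear iteration is in the spirit of \cite{LTT}. The spectral condition in Theorem \ref{T5} corresponds to Rosier's critical lengths \cite{Ro97}. Absence of localization at high energy was proved in \cite{GGK} for a class of odd-order operators with quasi-periodic coefficients.
\item[iii.] Our coefficients do not depend on time. We therefore do not recover the controllability to nonzero trajectories of the nonlinear equations in \cite{GG,Lo}. Theorem \ref{T4} gives a sufficient condition for reachability and not a characterization.
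\end{itemize}
\end{remark}

Section \ref{sec2} treats Problem $\mathcal A$ and proves Theorems \ref{T1}--\ref{T3}. Section \ref{sec3} treats Problem $\mathcal B$ and proves Theorems \ref{T4} and \ref{T5}.

\section{Controllability result}\label{sec2}
We work with complex functions; for real data one takes real parts of the linear controls. Unless otherwise stated, positive constants $C,c$ depend only on $n$ and $\Lambda$. We give $L^2$ the scalar product $\langle u,v\rangle=\int\rho u\bar v\,dx$ and its norm $\|\cdot\|$.

Let $e_0,\dots,e_{n-1}$ be the canonical basis of $\C^n$. The \emph{Cauchy vector} of $u\in\mathcal D$ is $\bu=(u^{[0]},\dots,u^{[n-1]})^T$. Define matrices $N(x)$ and $B(x)$ by
\[
NY=\sum_{j=0}^{n-2}a_{j+1}Y_{j+1}e_j,\qquad BY=(-1)^m\rho\,Y_0\,e_{n-1}.
\]
Then
\begin{equation}\label{first}
\bu'=(N+Q)\bu-(-1)^m\rho\,(Pu)\,e_{n-1},
\end{equation}
and $u_t+Pu=0$ becomes
\begin{equation}\label{side}
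\partial_xY=(N+Q)Y+B\,\partial_tY,\qquad Y=\bu .
\end{equation}
The homogeneous boundary conditions are
\begin{equation}\label{bc}
\begin{aligned}
Y(-1)&\in L^-:=\{Y_0=\dots=Y_{m-1}=0\},\\
Y(0)&\in L^+:=\{Y_0=\dots=Y_m=0\}.
\end{aligned}
\end{equation}
Note that $\dim L^-=m+1$ and $\dim L^+=m$. For $\lambda\in\C$ we put
\[
k=k(\lambda)=(1+|\lambda|)^{1/n},\qquad |Y|_k^2=\sum_jk^{-2j}|Y_j|^2 .
\]
For this norm, $N$, $Q$ and $B$ are bounded by $Ck$, $C$ and $Ck^{1-n}$ respectively.

\subsection{Flatness property}
Let $\Phi(x,y;\lambda)$ be the fundamental matrix of $Y'=(N+Q+\lambda B)Y$, with $\Phi(y,y;\lambda)=I$. It is entire in $\lambda$, and Gronwall's lemma in the norm $|\cdot|_k$ gives
\begin{equation}\label{growth}
|\Phi(x,y;\lambda)|\le C\exp(C|\lambda|^{1/n}).
\end{equation}

\begin{lemma}\label{compact}
The coefficients satisfying \eqref{H} form a compact metrizable set for the weak-$*$ topology of $L^\infty$. The matrix $\Phi$ is jointly continuous in the coefficients and in $(x,y,\lambda)$.
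\end{lemma}

\begin{proof}
The set is bounded and weak-$*$ closed. Along a convergent sequence of coefficients and of values of $\lambda$, the matrices $\Phi$ are bounded and equi-Lipschitz in $(x,y)$. The integral equation for $\Phi$ is linear in the coefficients, so every uniform limit point solves the limiting equation.
\end{proof}

Fix $x_0\in[-1,0]$ and expand $\Phi(x,x_0;\lambda)=\sum_pF_p(x)\lambda^p$. When $x_0=0$, the vector $F_pe_i$ is the Cauchy vector of $f_{p,i}$.

\begin{proposition}\label{flat}
We have $|F_p(x)|\le C^{p+1}/p!^n$. If $1\le s<n$ and $y\in G^s([t_1,t_2];\C^n)$, then
\begin{equation}\label{series}
Y(x,t)=\sum_{p\ge0}F_p(x)\,y^{(p)}(t)
\end{equation}
is the unique solution of \eqref{side} in $G^s([t_1,t_2];C([-1,0])^n)$ with $Y(x_0,\cdot)=y$.
\end{proposition}

\begin{proof}
On $C([-1,0])^n$ define $\mathcal VW(x)=\int_{x_0}^x\Phi(x,\xi;0)B(\xi)W(\xi)\,d\xi$. By variation of constants, $F_p=\mathcal V^pF_0$ and
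\[
(I-\lambda\mathcal V)^{-1}W(x)=W(x)+\lambda\int_{x_0}^x\Phi(x,\xi;\lambda)B(\xi)W(\xi)\,d\xi .
\]
By \eqref{growth} and Cauchy's estimate on $|\lambda|=p^n$, we get $\|\mathcal V^p\|\le C^{p+1}/p!^n$.

Suppose that $|y^{(p)}|\le MD^pp!^s$. Since $(p+l)!\le2^{p+l}p!\,l!$, the series \eqref{series} satisfies
\begin{equation}\label{seriesbound}
|\partial_t^lY|\le CM(2^sD)^l\,l!^s\sum_{p\ge0}\frac{(2^sCD)^p}{p!^{\,n-s}}<\infty .
\end{equation}
The Cauchy problem is equivalent to $Y=F_0y+\mathcal V\partial_tY$, which \eqref{series} solves. The difference $W$ of two solutions satisfies $W=\mathcal V^p\partial_t^pW$ for all $p$, and the right side tends to zero.
\end{proof}

Multiplication by a cutoff in $x$ does not preserve $\mathcal D$. The next lemma takes its place.

\begin{lemma}\label{lift}
Let $-1\le l_1<l_2\le0$. There is a linear map $\xi\mapsto\mathcal L\xi$ from $\C^n$ to functions of class $\mathcal D$ on $[l_1,l_2]$ such that the Cauchy vector of $\mathcal L\xi$ is $0$ at $l_1$ and $\xi$ at $l_2$. Moreover,
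\[
\|\mathcal L\xi\|_\infty+\|P\mathcal L\xi\|_\infty\le C(n,\Lambda,l_1,l_2)|\xi|.
\]
The same holds with the endpoints exchanged.
\end{lemma}

\begin{proof}
By \eqref{first}, it suffices that the controllability Gramian of $Y'=(N+Q)Y+w\,e_{n-1}$ on $[l_1,l_2]$ have a uniformly bounded inverse. A null vector of the Gramian gives a solution of
\[
\pi_j'=-a_j\pi_{j-1}-\sum_{i\ge j}q_{ij}\pi_i\qquad(\pi_{-1}=0)
\]
with $\pi_{n-1}\equiv0$. The equations for $j=n-1,\dots,1$ give successively $\pi_{n-2}\equiv\dots\equiv\pi_0\equiv0$. So the Gramian is invertible, and Lemma \ref{compact} makes the bound uniform.
\end{proof}

\subsection{Estimates for the Green matrix}
The energy flux is given by the Hermitian form
\[
[Y,W]=\sum_{j=0}^{n-1}(-1)^{j+m}Y_j\overline{W_{n-1-j}}=W^*JY,\qquad J=J^*=J^{-1}.
\]
We have $[Y,W]=Y_m\overline{W_m}$ on $L^-\times L^-$, and so $[L^-,L^+]=0$. The symmetry $a_j=a_{n-j}$ gives $[NY,W]+[Y,NW]=0$, and a conservative $Q$ has the same property. For conservative $Q$, equation \eqref{first} therefore yields
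\begin{equation}\label{lag}
[\bu,\bv]'=-\rho\,\big(Pu\,\bar v+u\,\overline{Pv}\big).
\end{equation}
In particular,
\begin{equation}\label{diss}
2\re\langle Au,u\rangle=-|u^{[m]}(-1)|^2,\qquad u\in D(A).
\end{equation}

We first take $Q=0$ and $\lambda=i\tau$ with $\tau\in\R\setminus\{0\}$. Put $\kappa=|\tau|^{1/n}$ and $Z_j(x)=\kappa^{-j}Y_j(x/\kappa)$, and keep the name $a_j$ for the rescaled coefficients. After a complex conjugation if necessary, $Y'=(N+i\tau B)Y$ becomes
\begin{equation}\label{cyc}
Z_j'=a_{j+1}Z_{j+1},\qquad Z_{j+n}=iZ_j,\qquad a_{j+n}=a_j\qquad(j\in\mathbb Z)
\end{equation}
on $[-\kappa,0]$. The spaces $L^\pm$ are unchanged, and $[\cdot,\cdot]$ is constant on pairs of solutions.

Given $Z\in\C^n$, extend it by $Z_{j+n}=iZ_j$ and put $X_j=\re Z_j$. Then $X_{j+2n}=-X_j$, and $X_0,\dots,X_{2n-1}$ are real coordinates on $\C^n$. A \emph{sign pattern} for $Z$ is a sequence $\sigma_j\in\{\pm1\}$ with $\sigma_{j+2n}=-\sigma_j$ and $\sigma_jX_j\ge0$. Its \emph{variation} is the odd number
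\[
\#\{0\le j<2n:\ \sigma_j\ne\sigma_{j+1}\}.
\]
Let $\nu_{\min}(Z)$ and $\nu_{\max}(Z)$ be the least and the greatest variation of a sign pattern for $Z$.

\begin{lemma}\label{sign}
If $Z\not\equiv0$ solves \eqref{cyc} and $y<x$, then $\nu_{\max}(Z(x))\le\nu_{\min}(Z(y))$.
\end{lemma}

\begin{proof}
We have $X_j'=a_{j+1}X_{j+1}$. Fix a point $x_0$. For each $j$, let $d\ge0$ be the least integer with $X_{j+d}(x_0)\ne0$. Integrate from $x_0$, use that $a_{j+1}>0$, and argue by induction on $d$. This shows that, for $x\neq x_0$ near $x_0$, the number $X_j(x)$ is nonzero and has the sign of $(x-x_0)^dX_{j+d}(x_0)$.

Thus the sign pattern just to the right of $x_0$ is the pattern for $Z(x_0)$ in which $\sigma_j=\sigma_{j+1}$ whenever $X_j(x_0)=0$. Just to the left, it is the one in which $\sigma_j=-\sigma_{j+1}$ at these indices.

Consider a block of $d$ zeros between two nonzero entries of $X(x_0)$. The number of sign changes across it lies in $[0,d+1]$, and its parity is the same for all patterns. The first rule gives at most one change and the second gives at least $d$. Hence the variation is $\nu_{\min}(Z(x_0))$ just to the right of $x_0$, and $\nu_{\max}(Z(x_0))$ just to the left.

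The points where some $X_j$ vanishes form a closed discrete set, and between them the pattern is constant. So the variation is nonincreasing off this set, and the lemma follows.
\end{proof}

Define
\[
\K^-=\{Z:\nu_{\min}(Z)\le n\},\qquad \K^+=\{Z:\nu_{\max}(Z)\ge n+2\}.
\]
These sets are finite unions of closed orthants. They are stable under multiplication by real numbers, and their union is $\C^n$. Moreover,
\begin{equation}\label{incl}
L^-\subset\K^-,\qquad L^+\subset\K^+ .
\end{equation}
Indeed, if $0\ne Z\in L^-$, at least $2m$ of the $2n$ coordinates vanish. The first rule above then gives a variation at most $2n-2m=n+1$. If $0\neq Z\in L^+$, at least $2m+2$ coordinates vanish, and the second rule gives a variation at least $n+1$. Since variations are odd, \eqref{incl} follows.

By Lemma \ref{sign}, a nonzero solution that lies in $\K^-$ at one point lies in $\K^-\setminus\K^+$ at all later points. One that lies in $\K^+$ lies in $\K^+\setminus\K^-$ at all earlier points. Lemma \ref{compact}, applied on intervals of length one, then gives $\delta=\delta(n,\Lambda)\in(0,1)$ such that
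\begin{equation}\label{strict}
\begin{aligned}
Z(x-1)\in\K^-&\ \Longrightarrow\ \dist(Z(x),\K^+)\ge\delta|Z(x)|,\\
Z(x+1)\in\K^+&\ \Longrightarrow\ \dist(Z(x),\K^-)\ge\delta|Z(x)|.
\end{aligned}
\end{equation}

The next lemma is the central estimate of the paper. Its constants do not depend on $\kappa$.

\begin{lemma}\label{split}
Let $\kappa\ge2$, and let $U,V$ solve \eqref{cyc} with $U(-\kappa)\in L^-$ and $V(0)\in L^+$. Then, for $-\kappa\le y\le x\le0$,
\begin{gather}
|U(x)|+|V(x)|\le C|U(x)+V(x)|,\label{angle}\\
|U(y)|\le C|U(x)|,\qquad |V(x)|\le Ce^{-c(x-y)}|V(y)|.\label{dich}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{incl}, $U$ stays in $\K^-$ and $V$ stays in $\K^+$. For $x\ge-\kappa+1$, \eqref{strict} gives $|U(x)+V(x)|\ge\delta|U(x)|$. The norm of a solution changes by a bounded factor over a bounded distance, so \eqref{angle} holds everywhere.

\smallskip
\noindent\textbf{Claim.} If $U$ and $V$ are nonzero, then
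\begin{equation}\label{dom}
\frac{|V(x)|}{|V(y)|}\le Ce^{-c(x-y)}\frac{|U(x)|}{|U(y)|}.
\end{equation}

The claim is trivial for $x-y\le2$. Otherwise we may move $y$ and $x$ inward by one, so we assume $-\kappa+1\le y\le x\le-1$. Normalize $|U(y)|=|V(y)|=1$, and set
\[
t_l=\tfrac\delta2\big(1+\tfrac{\delta^2}2\big)^l,\qquad W_l=U+t_lV .
\]
We show by induction that $W_l(y+l)\in\K^-$ for all integers $0\le l\le x-y$. For $l=0$, we have $t_0<\delta\le\dist(U(y),\K^+)$, so $W_0(y)\notin\K^+$. Assume the assertion for $l$, with $y+l+1\le x$. At the point $y+l+1$, \eqref{strict} and $-U\in\K^-$ give
\[
\dist(W_l,\K^+)\ge\delta|W_l|\ge\delta\dist(t_lV,\K^-)\ge\delta^2t_l|V|=2|W_{l+1}-W_l|>0 .
\]
Hence $W_{l+1}(y+l+1)\notin\K^+$, which completes the induction.

For $l=\lfloor x-y\rfloor$ we obtain $W_l(x)\in\K^-$. Therefore
\[
|U(x)|=|W_l(x)-t_lV(x)|\ge\delta t_l|V(x)|,
\]
which proves the claim.
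\smallskip

Let $\Theta$ be the transfer matrix of \eqref{cyc} from $y$ to $x$. Conservation of the flux means that $\Theta^{-1}=J\Theta^*J$. Thus $\Theta$ and $\Theta^{-1}$ have the same singular values. As $n=2m+1$, the middle one equals $1$. By the min--max principle, on every subspace of dimension $m+1$,
\begin{equation}\label{minmax}
\min\frac{|\Theta Z|}{|Z|}\le1\le\max\frac{|\Theta Z|}{|Z|}.
\end{equation}

Let $\alpha$ be the minimum of $|U(x)|/|U(y)|$ over all nonzero $U$ as in the statement, attained at $U_*$. Let $\beta$ be the maximum of $|V(x)|/|V(y)|$. The vectors $U(y)$ form a space of dimension $m+1$, so $\alpha\le1$. By \eqref{dom},
\[
\beta\le Ce^{-c(x-y)}\alpha\le Ce^{-c(x-y)}.
\]
The vectors $V(y)$ together with $U_*(y)$ also span a space of dimension $m+1$. On it, \eqref{angle} gives $|\Theta Z|\le C(\alpha+\beta)|Z|\le C\alpha|Z|$. By \eqref{minmax}, $\alpha\ge1/C$. This proves \eqref{dich}.
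\end{proof}

We now consider, for $F\in L^1(-1,0)^n$, the boundary value problem
\begin{equation}\label{bvp}
Y'=(N+Q+\lambda B)Y+F,\qquad Y(-1)\in L^-,\quad Y(0)\in L^+ .
\end{equation}

\begin{proposition}\label{green}
Let $Q=0$ and $\re\lambda\ge0$. Then \eqref{bvp} has a unique solution $Y(x)=\int_{-1}^0G(x,y;\lambda)F(y)\,dy$, and
\begin{equation}\label{G}
|G(x,y;\lambda)\xi|_k\le C_0\,e^{-c_0k(x-y)_+}|\xi|_k,\qquad\xi\in\C^n .
\end{equation}
\end{proposition}

\begin{proof}
We first check that the homogeneous problem has only the zero solution. For $\re\lambda>0$ this follows from \eqref{diss}. For $\lambda\in i\R\setminus\{0\}$ it follows from Lemma \ref{sign} and \eqref{incl}.

For $\lambda=0$ we may take $Y$ real. Between two zeros of $Y_j$ lies a zero of $Y_{j+1}$. With the boundary conditions, this gives at least $j+2$ zeros of $Y_j$ in $[-1,0]$ for $j<m$, and at least $n-j$ zeros for $m\le j<n$. So every component vanishes somewhere. Since $Y_{n-1}$ is constant, we get successively $Y_{n-1}=\dots=Y_0=0$.

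It follows that
\[
\C^n=\Phi(y,-1;\lambda)L^-\oplus\Phi(y,0;\lambda)L^+.
\]
Let $\Pi^-(y)$ and $\Pi^+(y)$ be the corresponding projections. Then
\[
G(x,y;\lambda)=\begin{cases}-\Phi(x,y;\lambda)\Pi^-(y),&x\le y,\\ \phantom{-}\Phi(x,y;\lambda)\Pi^+(y),&x>y.\end{cases}
\]
For $\lambda=i\tau$ with $|\tau|\ge2^n$, estimate \eqref{G} is Lemma \ref{split} in the original variables. For $|\tau|\le2^n$ it follows from Lemma \ref{compact}.

To pass to the half-plane, put $z=(1+\lambda)^{1/n}$, so that $k/2\le\re z\le|z|\le k$. For fixed $x,y$ and indices $j,l$, the function
\[
z^{l-j}e^{cz(x-y)_+}G_{jl}(x,y;\lambda)
\]
is holomorphic on $\re\lambda\ge0$. For small $c$ it is bounded by $C$ on $i\R$. By Cramer's rule and \eqref{growth}, $G_{jl}$ is a quotient of entire functions of order at most $1/3$. Hadamard's minimum modulus theorem \cite[Ch.~VIII]{Ti} bounds the denominator below by $\exp(-|\lambda|^{1/2})$ on arbitrarily large circles. Multiply our function by $\exp(-\varepsilon(1+\lambda)^{3/4})$, apply the maximum principle on the corresponding half-disks, and let $\varepsilon\to0$. This gives the bound $C$ on the whole half-plane, which proves \eqref{G}.
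\end{proof}

The one-sided decay in \eqref{G} lets us absorb $Q$ and enter the left half-plane.

\begin{proposition}\label{pert}
There are $r_0\ge1$ and $\theta\in(0,\frac12)$, depending only on $n$ and $\Lambda$, such that \eqref{bvp} is uniquely solvable for
\[
\lambda\in\Sigma:=\{|\lambda|\ge r_0,\ \re\lambda\ge-\theta|\lambda|\}.
\]
With $\sigma=\max(0,-\re\lambda)$, the solution satisfies
\begin{equation}\label{pertb}
\sup_x|Y(x)|_k\le Ce^{C\sigma k^{1-n}}\int_{-1}^0|F(y)|_k\,dy .
\end{equation}
\end{proposition}

\begin{proof}
The number $\mu=\lambda+\sigma$ satisfies $\re\mu\ge0$ and $|\lambda|/2\le|\mu|\le|\lambda|$. After a change of $C_0$ and $c_0$, estimate \eqref{G} therefore holds for $G(\cdot,\cdot\,;\mu)$ with $k=k(\lambda)$. Problem \eqref{bvp} is equivalent to
\[
Y(x)=\int_{-1}^0G(x,y;\mu)\big(F+(Q-\sigma B)Y\big)(y)\,dy .
\]
The matrix $Q-\sigma B$ is bounded for $|\cdot|_k$ by $b:=C(1+\sigma k^{1-n})\le C(1+\theta k)$. Put $\eta=4C_0b$. If $\theta$ is small and $r_0$ is large, then $\eta\le c_0k/2$, and so
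\[
e^{\eta(x-y)}|G(x,y;\mu)\xi|_k\le C_0e^{-\eta|x-y|}|\xi|_k .
\]
For the norm $\sup_xe^{\eta x}|Y(x)|_k$, the integral equation is a contraction of ratio at most $2C_0b/\eta=1/2$. Its solution satisfies $|Y(x)|_k\le2C_0e^{\eta}\int|F|_k$.
\end{proof}

By \eqref{first}, the equation $(\lambda-A)u=f$ is \eqref{bvp} with $F=-(-1)^m\rho fe_{n-1}$. Thus the resolvent $R(\lambda)=(\lambda-A)^{-1}$ exists on $\Sigma$, and $u=R(\lambda)f$ satisfies
\begin{equation}\label{res}
\sup_x|\bu(x)|_k\le Ck^{1-n}e^{C\sigma k^{1-n}}\|f\| .
\end{equation}
In particular, $A$ is closed and has compact resolvent.

\subsection{Smoothing property}
We write $P_0$, $A_0$ and $R_0$ for the operators with $Q=0$. By Proposition \ref{green}, $R_0$ is holomorphic on $\re\lambda\ge0$, and $\|R_0(\lambda)\|\le Ck^{1-n}$ there. By \eqref{diss}, $\|R_0(\lambda)\|\le1/\lambda$ for $\lambda>0$.

Let $A'$ be the operator $+P$ with the boundary conditions $\bv(-1)\in L^+$ and $\bv(0)\in L^-$. The reflection $x\mapsto-1-x$, $Y_j\mapsto(-1)^jY_j$ turns $A'$ into an operator of the same form as $A$, with coefficients satisfying \eqref{H}. So every estimate for $A$ has a counterpart for $A'$. If $Q$ is conservative, and in particular if $Q=0$, integration of \eqref{lag} gives
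\begin{equation}\label{adj}
R(\lambda)^*=(\bar\lambda-A')^{-1}.
\end{equation}

\begin{lemma}\label{square}
Let $\gamma\ge r_0$. Let $Y(x;\lambda)$ be the Cauchy vector of $R_0(\lambda)f$, of $R_0(\lambda)^*f$, or of $R(\lambda)f$, formed with $Q=0$ in the first two cases. Then
\[
\sup_x\int_\R k^{2m}|Y(x;\gamma+i\tau)|_k^2\,d\tau\le C_\gamma\|f\|^2,\qquad k=k(\gamma+i\tau).
\]
\end{lemma}

\begin{proof}
Take $Q=0$ first. For $\varsigma\in\R$, let $\psi_\varsigma$ be the function with Cauchy vector $-G(x,0;i\varsigma)e_m$. It is the unique solution of $i\varsigma\psi+P_0\psi=0$ such that $\psi^{[j]}$ vanishes at both endpoints for $j<m$ and $\psi^{[m]}(0)=1$. By \eqref{G},
\begin{equation}\label{psi}
|\psi_\varsigma^{[j]}(x)|\le C(1+|\varsigma|)^{(j-m)/n},\qquad0\le j<n .
\end{equation}

Let $u=R_0(i\varsigma)f$ and $v=R_0(i\varsigma)^*f$. By \eqref{adj}, $u+v$ solves the homogeneous equation, and its quasi-derivatives of order less than $m$ vanish at both endpoints. Hence $u+v=v^{[m]}(0)\psi_\varsigma$. Integration of \eqref{lag} for the pair $(v,\psi_\varsigma)$ gives $v^{[m]}(0)=\langle f,\psi_\varsigma\rangle=:\tilde f(\varsigma)$. Therefore
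\[
\big(R_0(i\varsigma)+R_0(i\varsigma)^*\big)f=\tilde f(\varsigma)\psi_\varsigma .
\]
For $\re\lambda>0$, Cauchy's formula and the decay of $R_0$ give
\[
\frac1{2\pi}\int_\R\frac{R_0(i\varsigma)}{\lambda-i\varsigma}\,d\varsigma=R_0(\lambda),\qquad\int_\R\frac{R_0(i\varsigma)^*}{\lambda-i\varsigma}\,d\varsigma=0 .
\]
Consequently,
\begin{equation}\label{herg}
R_0(\lambda)f=\frac1{2\pi}\int_\R\frac{\tilde f(\varsigma)\psi_\varsigma}{\lambda-i\varsigma}\,d\varsigma .
\end{equation}
Take the real part of the scalar product with $\lambda f$ and let $\lambda\to+\infty$. By monotone convergence, $\int|\tilde f|^2\le2\pi\|f\|^2$.

Since $|j-m|/n<1/2$ for $0\le j<n$, estimate \eqref{psi} allows us to take the $j$-th quasi-derivative under the integral in \eqref{herg}. Thus $2\pi Y_j(x;\gamma+i\,\cdot)$ is the convolution of $\tilde f(\varsigma)\psi^{[j]}_\varsigma(x)$ with $(\gamma+i\varsigma)^{-1}$.

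This convolution is bounded on $L^2\big((1+|\varsigma|)^{2r}d\varsigma\big)$ for $|r|<1/2$. Indeed, under the Fourier transform it is multiplication by $e^{-\gamma t}\mathbf 1_{t>0}$ on $H^r(\R)$. That multiplication is bounded for $0\le r<1/2$ by \cite[Ch.~1, \S11]{LM}, and for $-1/2<r<0$ by duality. The choice $r=(m-j)/n$ and \eqref{psi} prove the lemma for $R_0f$. Reflection gives it for $R_0^*f$.

Finally, let $Y$ and $Y^0$ correspond to $R(\lambda)f$ and $R_0(\lambda)f$. Their difference solves \eqref{bvp} with $F=QY^0$. By \eqref{pertb},
\[
|Y(x)|_k\le|Y^0(x)|_k+C\int_{-1}^0|Y^0(y)|_k\,dy,
\]
and the last case follows.
\end{proof}

\begin{remark}
The flux of $\psi_\varsigma$ is constant and equal to $1$. With \eqref{psi}, its Cauchy vector $Y$ therefore satisfies $1\le k^m|Y(x)|_k\le C$ for all $x$ and $\varsigma$. So, for $Q=0$, a wave of any frequency crosses the medium with an amplitude bounded above and below.
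\end{remark}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $u=R(\lambda)f$ and $v=R_0(\lambda)^*w$, where $\bv$ is formed with $Q=0$. The computation that gave \eqref{lag} now gives
\[
[\bu,\bv]'=\rho\,(u\bar w-f\bar v)+[Q\bu,\bv].
\]
The boundary terms vanish, so
\[
d(\lambda):=\langle(R(\lambda)-R_0(\lambda))f,w\rangle=-\int_{-1}^0[Q\bu,\bv]\,dx .
\]
We have $|[Q\bu,\bv]|\le Ck^{2m}|\bu|_k|\bv|_k$. Hence Lemma \ref{square} yields
\[
\int_\R|d(r_0+i\tau)|\,d\tau\le C\|f\|\|w\|.
\]
The function $d$ is holomorphic and $O(|\lambda|^{-2/3})$ on $\re\lambda\ge r_0$. For real $\lambda>r_0$, Cauchy's formula therefore gives
\[
|d^{(p)}(\lambda)|\le Cp!\,(\lambda-r_0)^{-p-1}\|f\|\|w\|.
\]
Since $R^{(p)}=(-1)^pp!R^{p+1}$ and $\|R_0(\lambda)\|\le1/\lambda$, we obtain
\[
\|R(\lambda)^{p+1}\|\le C(\lambda-r_0)^{-p-1},\qquad p\ge0 .
\]
In a reflexive space, this bound for $p=0$ implies that $D(A)$ is dense. By the Hille--Yosida theorem, $A$ generates a $C_0$-semigroup with $\|S(t)\|\le Ce^{r_0t}$.

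Let $u_0\in D(A)$ and $t>0$. In the Laplace inversion formula we move the vertical line to $\partial\Sigma$. On the horizontal segments $\im\lambda=\pm M$, for large $M$, estimate \eqref{res} bounds the integrand by $C_tM^{-2/3}e^{-\sigma t/2}\|u_0\|$. Their contribution thus tends to zero, and
\[
S(t)u_0=\frac1{2\pi i}\int_{\partial\Sigma}e^{\lambda t}R(\lambda)u_0\,d\lambda .
\]
Since $\sigma k^{1-n}\le k$, this integral and its time derivatives converge in the graph norm for every $u_0\in L^2$. The formula extends by density. For $t\le1$, it gives with \eqref{res}
\[
\sup_x|\partial_t^p\bu(x,t)|\le C\|u_0\|\Big(r_0^p+\int_0^\infty r^pe^{-\theta rt+Cr^{1/n}}dr\Big).
\]
Young's inequality $Cr^{1/n}\le\theta rt/2+C't^{-1/(n-1)}$ now proves \eqref{ana}.

For $u_0\in D(A)$, the Laplace transform of $u^{[j]}(x,\cdot)$ is $(R(\lambda)u_0)^{[j]}(x)$. For $j\le m$ we have $|Y_j|\le k^m|Y|_k$. Plancherel's theorem and Lemma \ref{square} with $\gamma=r_0+1$ then give \eqref{kato}. The estimate extends to $u_0\in L^2$ by \eqref{ana} and Fatou's lemma.
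\end{proof}

\subsection{Null controllability results}
We can now specify the meaning of \eqref{sys} for smooth $h$ and $f\in L^1(0,T;L^2)$. By Lemma \ref{lift}, choose $\vartheta_j\in\mathcal D$ with Cauchy vector $e_{j-1}$ at $-1$ and $0$ at $0$. The solution is $u=z+\sum h_j\vartheta_j$, where $z$ is the mild solution of
\[
z_t=Az+f-\sum_j(h_j'\vartheta_j+h_jP\vartheta_j),\qquad z(0)=u_0-\sum_jh_j(0)\vartheta_j .
\]
It belongs to $X_T$ by \eqref{kato}, because $u_x=a_1u^{[1]}+q_{00}u$. Any function in $C([0,T];L^2)\cap C^1((0,T];L^2)$ that takes values in $\mathcal D$ for $t>0$ and satisfies \eqref{sys} is equal to this solution.

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume $T\le1$, since for $T>1$ one can control in time $1$ and then do nothing. Constants may now depend on $s$. Put $H=T^{-1/(n-1)}\ge1$.

We first construct a cutoff adapted to $T$. For $0<r<1$, let $d=r(1-r)$ and $b(r)=\exp(-Hd^{-1/(s-1)})$. Set $b=0$ elsewhere. Cauchy's estimate on the disk of center $r$ and radius $cd$ gives
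\[
|b^{(p)}(r)|\le p!\,(cd)^{-p}\exp\big(-\tfrac12Hd^{-1/(s-1)}\big)\le C^pp!^sH^{-(s-1)p},
\]
where we used $w^pe^{-w}\le p!$. Also, $\int b\ge e^{-CH}$. Define
\[
\chi(t)=\Big(\int_\R b\Big)^{-1}\int_{3t/T-1}^\infty b(r)\,dr .
\]
Then $\chi=1$ for $t\le T/3$ and $\chi=0$ for $t\ge2T/3$. Since $T^{-1}=H^{n-1}$,
\[
|\chi^{(p)}|\le e^{CH}(CH^{n-s})^pp!^s .
\]

Let $Y^{\rm free}$ be the Cauchy vector of $S(t)u_0$. For $x_0\in\{-1,0\}$, put $y(t)=\chi(t)Y^{\rm free}(x_0,t)$. Estimate \eqref{ana}, the inequality $H^p\le p!\,e^H$ and Leibniz's rule give
\[
|y^{(p)}(t)|\le e^{CH}(CH^{n-s})^pp!^s\|u_0\|,\qquad T/3\le t\le T .
\]
Moreover, $y\in G^s([\varepsilon,T])$ for every $\varepsilon>0$.

Let $Y^-$ and $Y^+$ be the solutions \eqref{series} for $x_0=-1$ and $x_0=0$ respectively. By the uniqueness in Proposition \ref{flat}, both equal $Y^{\rm free}$ for $0<t\le T/3$. Both vanish for $t\ge2T/3$. Since $\sum_p((CH)^p/p!)^{n-s}\le e^{C'H}$, estimate \eqref{seriesbound} gives
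\begin{equation}\label{final}
|\partial_t^lY^\pm(x,t)|\le e^{CH}(CH^{n-s})^l\,l!^s\|u_0\|,\qquad T/3\le t\le T .
\end{equation}
Let $u^\pm$ be the first components of $Y^\pm$. We have $Y^+(0,t)\in L^+$. So $u^+$ solves \eqref{sys} with $h_j(t)=Y^+_{j-1}(-1,t)$, and it vanishes at time $T$. These controls are supported in $[T/3,2T/3]$, and \eqref{final} gives \eqref{cost}.

For a control in $\omega=(l_1,l_2)$, put $\xi(t)=Y^+(l_2,t)-Y^-(l_2,t)$ and
\[
u=u^-\ \text{ on }[-1,l_1],\qquad u=u^-+\mathcal L\xi(t)\ \text{ on }\omega,\qquad u=u^+\ \text{ on }[l_2,0].
\]
The Cauchy vectors match at $l_1$ and $l_2$, and \eqref{bc} holds. Hence $u$ solves \eqref{sys} with $h=0$ and $f=\mathbf 1_\omega(\mathcal L\xi'+P\mathcal L\xi)$. Lemma \ref{lift} and \eqref{final} give the required bounds on $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We may assume $T\le1$. On time intervals of length at most one, \eqref{kato} and Minkowski's inequality show that the Duhamel operator is uniformly bounded from $L^1(L^2)$ to $X=C(L^2)\cap L^2(H^1)$. Also, $\|guw_x\|_{L^1(L^2)}\le C\|u\|_X\|w\|_X$. By the contraction principle, there is $\varepsilon_0>0$ with the following property. If a linear solution $w$ satisfies $\|w\|_X\le\varepsilon_0$, then the nonlinear problem with the same data has a solution $u$ with $\|u-w\|_X\le C\|w\|_X^2$.

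Let $t_l=T(1-2^{-l})$. Suppose that $u$ has been constructed up to $t_l$, and put $\epsilon_l=\|u(t_l)\|$. On $[t_l,t_{l+1}]$ we apply the control of Theorem \ref{T1}, with $s=2$, for the initial state $u(t_l)$. By \eqref{kato} and \eqref{final}, and since $n-1\ge2$, the corresponding linear solution $w$ satisfies
\[
\|w\|_X\le\exp(C_T2^{l/2})\,\epsilon_l,\qquad w(t_{l+1})=0.
\]
As long as this bound is at most $\varepsilon_0$, the construction continues, and
\[
\epsilon_{l+1}\le\exp(C_T'2^{l/2})\,\epsilon_l^2 .
\]
Since $\sum_l2^{-l/2-1}<2$, induction gives $\epsilon_l\le(e^{2C'_T}\|u_0\|)^{2^l}$.

If $\|u_0\|$ is small in terms of $n,\Lambda,T$, the smallness condition therefore holds at every step, and the $X$-norms of the pieces are summable. By \eqref{cost}, each $C^p$ norm of the successive controls tends to zero. The pieces join into $h\in C^\infty([0,T])^m$ and $u\in X_T$, with $u(T)=0$.
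\end{proof}

\section{A class of reachable functions}\label{sec3}

\subsection{Auxiliary results}
We need a more precise form of \eqref{growth}. In the next lemma and in the proof of Theorem \ref{T4}, constants may depend on the coefficients themselves.

\begin{lemma}\label{type}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for $x\in[-1,0]$,
\begin{align*}
|\Phi(x,0;\lambda)|&\le C_\varepsilon\exp\big((\ell+\varepsilon)|\lambda|^{1/n}\big),&&\lambda\in\C,\\
|\Phi(x,0;\lambda)|&\le C_\varepsilon\exp\big((\ell\cos\tfrac\pi{2n}+\varepsilon)|\lambda|^{1/n}\big),&&\lambda\in i\R .
\end{align*}
\end{lemma}

\begin{proof}
Choose smooth $\tilde a_j$ with values in $[\Lambda^{-1},\Lambda]$ and $\|a_j-\tilde a_j\|_{L^1}\le\varepsilon$. Put $\tilde a=(\tilde a_1\cdots\tilde a_n)^{1/n}$, so that $\int\tilde a\le\ell+C\varepsilon$. Let $\kappa=|\lambda|^{1/n}\ge1$. For a solution of $Y'=(N+Q+\lambda B)Y$, set
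\[
W_j=\frac{\tilde a_1\cdots\tilde a_j}{(\kappa\tilde a)^j}\,Y_j .
\]
Then $W'=\kappa\tilde a\,\mathcal UW+EW$, where
\[
\mathcal UW=\Big(W_1,\dots,W_{n-1},(-1)^m\frac\lambda{|\lambda|}W_0\Big)^T,\qquad\int_{-1}^0|E|\le C\varepsilon\kappa+C_\varepsilon ,
\]
and $C$ does not depend on $\varepsilon$. The matrix $\mathcal U$ is unitary, and its eigenvalues are the $n$-th roots of $(-1)^m\lambda/|\lambda|$. So its Hermitian part has norm at most $1$, and at most $\cos\frac\pi{2n}$ if $\lambda\in i\R$. Gronwall's lemma for $|W|^2$ gives both bounds after a change of $\varepsilon$.
\end{proof}

For $x_0=0$, Cauchy's estimates and Stirling's formula now give
\begin{equation}\label{Fp}
|F_p(x)|\le C_\varepsilon\frac{(\ell+\varepsilon)^{np}}{(np)!}\qquad\text{for every }\varepsilon>0 .
\end{equation}

\subsection{Reachable states}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $c_p=\sum_ic_{p,i}e_i\in L^+$. By \eqref{Fp}, the series $\sum_pF_pc_p$ converges uniformly, and its first component is $u_1$. The function
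\[
\varphi(z)=\sum_{p\ge0}c_p\frac{z^{np}}{(np)!}
\]
is holomorphic for $|z|<R$, takes values in $L^+$, and is invariant under rotation by $2\pi/n$.

Fix $r\in(\ell,R)$ and put $\zeta_\pm=e^{\pm i\pi/(2n)}$. Let $\Gamma_+$ and $\Gamma_-$ be the counterclockwise arcs of $|z|=r$ with arguments in $[-\pi/n,0]$ and $[0,\pi/n]$ respectively. On $\Gamma_\pm$ we have $\re(\zeta_\pm z)\ge r\cos\frac\pi{2n}$. Define
\begin{align*}
w_\pm(\kappa)&=\frac n{2\pi i}\int_{\Gamma_\pm}\zeta_\pm e^{-\zeta_\pm\kappa z}\varphi(z)\,dz,\\
Y(x,t)&=\sum_\pm\int_0^\infty e^{\pm i\kappa^n(t-T)}\,\Phi(x,0;\pm i\kappa^n)\,w_\pm(\kappa)\,d\kappa .
\end{align*}
By the second bound of Lemma \ref{type}, the last integrand is $O(e^{-c\kappa})$, uniformly in $x$ and $t$. Hence $Y$ is of class $G^n$ in $t\in\R$, solves \eqref{side}, and satisfies $Y(0,t)\in L^+$.

To compute $Y(\cdot,T)$, note that $\pm i\kappa^n=(\zeta_\pm\kappa)^n$. For $\re(\zeta_\pm z)>\ell$, estimate \eqref{Fp} allows termwise integration, which gives
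\[
\int_0^\infty\Phi(x,0;\pm i\kappa^n)\,e^{-\zeta_\pm\kappa z}\zeta_\pm\,d\kappa=\sum_{p\ge0}F_p(x)\frac{(np)!}{z^{np+1}} .
\]
Both sides are holomorphic on the connected set $\{|z|>\ell,\ \re(\zeta_\pm z)>\ell\cos\frac\pi{2n}\}$, which contains $\Gamma_\pm$. So the identity holds on $\Gamma_\pm$. By Fubini's theorem,
\[
Y(x,T)=\sum_{p\ge0}F_p(x)\,\frac n{2\pi i}\int_{\Gamma_+\cup\Gamma_-}\frac{(np)!\,\varphi(z)}{z^{np+1}}\,dz=\sum_{p\ge0}F_p(x)c_p .
\]
In the last step we used that, by rotation invariance, the two arcs contribute $1/n$ of the integral over the whole circle.

The first component $\tilde u$ of $Y$ is thus a trajectory of \eqref{sys} with controls in $G^n$, and it ends at $u_1$. By Theorem \ref{T1}, there is also a trajectory from $\tilde u(\cdot,0)$ to $0$. The difference of the two goes from $0$ to $u_1$.
\end{proof}

\begin{remark}\label{disk}
Let $P=\partial_x+\partial_x^3-\partial_x^5$, with $u^{[j]}=\partial_x^ju$ for $j\le4$, so that $\ell=1$. Let $u_1$ be holomorphic in $|z|<R$ with $R>1$. Assume, as in \cite{CS}, that $\partial_x^jP^pu_1(0)=0$ for $j\le2$ and all $p$. We check that Theorem \ref{T4} applies.

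Let $1<r<R$. Expand $P^p$, and use Cauchy's estimates together with $(5p+j-2l)!\le(5p+j)!\,p^{-2l}$ for $l\le2p$. For $p\ge1$ and $j\le4$ this gives
\[
|\partial_x^jP^pu_1(0)|\le C\,\frac{(5p+j)!}{r^{5p+j}}\Big(1+\frac{r^2}{p^2}+\frac{r^4}{p^4}\Big)^p .
\]
So the Cauchy vector $c_p$ of $(-P)^pu_1$ at $0$ lies in $L^+$ and is $O((5p)!/r^{5p})$ for every $r<R$. Here $\Phi(x,0;\lambda)=e^{x(N+Q+\lambda B)}$, so \eqref{Fp} holds for complex $x$ with $|x|$ in place of $\ell$. The first component of $\sum F_pc_p$ is therefore holomorphic in $|x|<R$. It has the same values of $\partial_x^jP^p$ at $0$ as $u_1$, for $j\le4$ and all $p$. These values determine the Taylor series, so the two functions are equal.
\end{remark}

\subsection{Exact controllability with one more control}
Let $Q$ be conservative. By \eqref{adj}, $A^*=A'$, so Theorem \ref{T2} also applies to $\phi(t)=S(t)^*\phi_0$. Put $o(t)=\phi^{[m]}(0,t)$. Identity \eqref{lag} gives
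\begin{equation}\label{energy}
\int_0^T|o(t)|^2dt=\|\phi_0\|^2-\|S(T)^*\phi_0\|^2 .
\end{equation}
For a classical solution with input $v$ and with $u_0=0$, $h=0$, it also gives
\[
\langle u(T),\phi_0\rangle=\int_0^Tv(t)\,\overline{o(T-t)}\,dt .
\]
As usual, this identity defines the contribution $\Psi_Tv$ of any $v\in L^2(0,T)$ to the final state. Then \eqref{energy} reads
\begin{equation}\label{gram}
\Psi_T\Psi_T^*=I-S(T)S(T)^* .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T5}]
(i) Given $u_0,u_1\in L^2$, take $v=\Psi_T^*u_1$. Let $h$ be the null control of Theorem \ref{T1} for the state $w=u_0-S(T)^*u_1$. Its contribution to the final state is $-S(T)w$. By \eqref{gram},
\[
u(T)=S(T)u_0+\big(u_1-S(T)S(T)^*u_1\big)-S(T)w=u_1 .
\]
Moreover, $\|v\|_{L^2}\le\|u_1\|$ and $\|w\|\le\|u_0\|+\|u_1\|$, so \eqref{cost} bounds the cost.

(ii) Exact controllability by $v$ is equivalent to the inequality
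\begin{equation}\label{obs}
\int_0^T|o|^2\ge c\|\phi_0\|^2\qquad\text{for all }\phi_0\in L^2.
\end{equation}
If $A$ has an eigenvalue on $i\R$, then so does $A^*$, because the resolvent is compact. By \eqref{energy}, the corresponding eigenfunction violates \eqref{obs}.

Suppose that $A$ has no such eigenvalue. By \eqref{diss} and \eqref{res}, there is $M$ such that
\[
\|R(\lambda)\|\le M(1+|\lambda|)^{-2/3},\qquad\re\lambda\ge0 .
\]
If all $|q_{ji}|\le\delta_0$ with $\delta_0(n,\Lambda)$ small, a Neumann series based on \eqref{G} shows that we are in this case, with $M=M(n,\Lambda)$. The Laplace transform of $tS(t)$ is $R(\lambda)^2$, so
\[
tS(t)=\frac1{2\pi}\int_\R e^{i\tau t}R(i\tau)^2d\tau,\qquad\|S(t)\|\le CM^2/t .
\]
Fix $T_0>T$, depending only on $M$ and $T$, with $\|S(T_0)\|\le1/2$. By \eqref{energy}, $\int_0^{T_0}|o|^2\ge3/4$ whenever $\|\phi_0\|=1$.

We claim that \eqref{obs} holds with $c=c(n,\Lambda,M,T)$. Otherwise there is a sequence of media with these constants, and of unit initial states, whose observations satisfy $\int_0^T|o_l|^2\to0$. By \eqref{ana} and the contraction property of $S(t)^*$, the $o_l$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[T/2,T_0]$. By Montel's theorem and the identity theorem, they tend to zero uniformly on $[T/2,T_0]$. Thus $\int_0^{T_0}|o_l|^2\to0$, a contradiction.
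\end{proof}

\end{document}
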